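\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Optimal inpainting of cartoon and texture without geometric separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Natural images contain both edges and textures. The established way to inpaint them by $l_1$ minimization is to separate the two parts, using a directional system such as shearlets for the edges and a Gabor system for the texture. We prove that one Gabor frame suffices. If a strip of width $2h$ is missing and the window size is proportional to $h$, then Gabor $l_1$ minimization recovers every cartoon whose $C^2$ edges cross the strip transversally with $L^2$ error $O(h^{3/2})$. No method has a better rate. The same bound holds for a bounded number of superimposed textures, uniformly in their frequencies, even if they end at curved edges. The minimization is applied once, to the observed image, with no sub-band filtering. The Gabor coefficients of an edge are not summable, so the proof rests on a new recovery guarantee, which bounds the error by the $l_2$ norm of the coefficients outside a cluster. For general missing regions we obtain such a guarantee by relaxing the constraint. A Besicovitch set construction shows that, without the relaxation, it fails for every smooth bounded hole.
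\end{abstract}

\maketitle

\section{Introduction}

Photographs and seismic sections often reach us with scratches or missing stripes, and \emph{inpainting} is the task of filling them in. The difficulty is that an image contains structures of two kinds. Its cartoon part has edges, which must be continued sharply. Its texture part has oscillations, which must be continued in phase. Since \cite{BVSO,ESQD}, the standard remedy has been to separate these parts and to give each its own tool. In the $l_1$ approach of \cite{ESQD} the tools are two dictionaries. One is a directional system, which approximates cartoons at a nearly optimal rate \cite{CD}. The other consists of local Fourier atoms.

There is also a simpler practice. Methods that use local Fourier or cosine atoms alone \cite{Gul,KMA} are reported to continue edges as well as textures. The usual explanation is that the spectrum of a straight edge lies on a line. Guarantees based on $l_1$ compressibility do not cover this, because the local Fourier coefficients of an edge are not even summable. In this paper we prove that $l_1$ minimization in one Gabor frame nevertheless inpaints curved edges, textures, and textures cut off by edges, all at the best possible rate. The frame has to be matched to the missing part, and not to the image.

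\subsection{Inpainting through cluster coherence}

The theory of geometric $l_1$ inpainting is built on the notions of relative sparsity and cluster coherence of Donoho and Kutyniok \cite{DK}. King, Kutyniok and Zhuang \cite{KKZ} showed that shearlets continue a line singularity at frequency $|\xi|$ across a gap of width $o(|\xi|^{-1/2})$. This was extended to other scalings in \cite{GK} and to curved singularities in \cite{GLR}. Our starting point is the work of Do, Levie and Kutyniok \cite{DLK}. They proved that shearlets together with a Gabor frame inpaint and separate a straight edge and a texture. More components and noise were treated in \cite{Do}. For variational methods and images without texture, error bounds were given in \cite{CK}.

The $l_1$ results above rest on bounds of the form
\begin{equation}\label{old}
\|f^\star-f\|_2\le \frac{2\,\|\one_{\Lambda^c}\Phi^*f\|_1}{1-2\mu_c},
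\end{equation}
where $\Lambda$ is a cluster of coefficients in a frame $\Phi$ and $\mu_c$ is its coherence. The $l_1$ norm on the right is the reason why each component needs a sparsifying frame. These results also treat one frequency band at a time. The image is first filtered and then masked, with a gap that shrinks as the frequency grows. Such data cannot be computed from a damaged image, since filtering and masking do not commute. Finally, the textures have smooth envelopes, so they cannot end at the boundary of an object.

We replace the $l_1$ norm in \eqref{old} by the $l_2$ norm. Our condition on the cluster is a version of the maximum Nyquist density of Donoho and Logan \cite{DL}. They used it to prove exact recovery by $L^1$ minimization; see also \cite{DS}, and \cite{AS} for the short-time Fourier transform. Two classical ideas from harmonic analysis enter our proofs. The first is the iterative construction of weights of Rubio de Francia \cite{RdF}, in the form used to build analytic cut-off functions in the interpolation theory of Hardy spaces \cite{Kis}. The second is Fefferman's use of Besicovitch sets \cite{Fef}.

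\subsection{Our contribution}
The results of this paper are the following.
\begin{itemize}
\item For a missing strip and any image in $L^2$, the error of Gabor $l_1$ minimization is bounded by the $l_2$ norm of the coefficients outside any cluster of small density, plus the $L^2$ norm of the noise (Theorem \ref{Tstrip}).
\item For an arbitrary missing region, a relaxed program satisfies such a bound whenever the cluster coherence is below $1/2$ (Theorem \ref{Tcoh}). With the exact constraint, the bound fails for every bounded hole with $C^1$ boundary (Theorem \ref{Tkak}).
\item Our main result is that Gabor $l_1$ minimization attains the minimax rate $h^{(1+\beta)/2}$, with no logarithmic loss, for cartoons with $C^\beta$ edges, $1<\beta\le2$. The cartoons may carry textures of arbitrary frequency that end at the edges (Theorem \ref{Tmain}).
\item With no image model at all, the error is bounded by the residual of the best local linear predictor (Theorem \ref{Toracle}).
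\item In the multi-scale model of \cite{DLK}, the Gabor frame alone inpaints and separates, and the gap need not be tied to the scale (Corollary \ref{Cmulti}).
\end{itemize}

\section{Gabor inpainting approach}

In this section we fix the frame and state the algorithms. We write $\la x\ra=(1+|x|^2)^{1/2}$, $e_\omega(x)=e^{2\pi i\omega\cdot x}$ and $\hat\phi(\xi)=\int\phi\, e_{-\xi}$. The disc of radius $r$ about $y$ is $B(y,r)$. Products and moduli of sequences are taken entrywise. We fix $\psi\in C_c^\infty(-2,2)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$.

\subsection{The Gabor frame}
As in \cite{DLK}, let $g$ be a window with $\hat g\in C^\infty$, $\supp\hat g\subset[-1,1]^2$ and $\sum_{n\in\Z^2}|\hat g(\xi-n)|^2=1$. For $s>0$ and $\lambda=(m,n)\in\Z^2\times\Z^2$ put
\[
g_\lambda(x)=\frac s2\,g\big(s(x-b_m)\big)\,e_{sn}(x),\qquad b_m=\frac m{2s}.
\]
Expanding in Fourier series on the squares $sn+[-s,s]^2$ shows that $(g_\lambda)$ is a Parseval frame for $L^2(\R^2)$. Its synthesis and analysis operators are denoted by $G$ and $G^*$. The window size is $1/s$.

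\subsection{The inpainting problem}
Let $M\subset\R^2$ be the measurable missing region, and let $P_K$ be multiplication by the indicator of its complement. We observe
\[
\tilde f=P_K(f+\nu),
\]
where $f\in L^2(\R^2)$ is the image and $\nu\in L^2(\R^2)$ is noise. The basic example is the strip $\mathcal M_h=\{|x_1|\le h\}$. Our first algorithm is that of \cite{DLK} with the shearlets removed.

\medskip
\noindent\textbf{Algorithm} \textsc{(G-Inp)}. Given $\tilde f$, output a solution $f^\star$ of
\[
\min_\phi\ \|G^*\phi\|_1\quad\text{subject to}\quad P_K\phi=\tilde f .
\]

For general $M$ we choose a margin $h>0$ and put $M^h=\{x:\dist(x,M)\le h\}$. Let $\chi$ be the convolution of $\one_{M^{h/2}}$ with a fixed mollifier dilated to radius $h/2$. Then $\chi=1$ on $M$, $\supp\chi\subset M^h$, and $|\partial^\alpha\chi|\le C_\alpha h^{-|\alpha|}$.

\medskip
\noindent\textbf{Algorithm} \textsc{(G-Rel)}. Given $\tilde f$, output a solution $f^\star$ of
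\[
\min_\phi\ \|G^*\phi\|_1+2\,\big\|G^*\big((1-\chi)(\phi-\tilde f)\big)\big\|_1 .
\]

A function with summable Gabor coefficients is continuous. Hence the objectives can be identically infinite when the known part contains an edge. As is usual for infinite energies, we compare competitors term by term. Both objectives have the form $\|\mathcal L(\phi)\|_1$, with $\mathcal L$ a continuous affine map from $L^2$ to $l_2$.

\begin{Def}\label{Dsol}
A feasible $f^\star\in L^2$ is a \emph{solution} if $\sum_i\big(|\mathcal L(\phi)_i|-|\mathcal L(f^\star)_i|\big)\ge0$ for every feasible $\phi\in L^2$ with $\mathcal L(\phi)-\mathcal L(f^\star)\in l_1$.
\end{Def}

If the minimum is finite, every minimizer is a solution. We show below that solutions exist, and our upper bounds hold for all of them.

\section{General inpainting theory}\label{Sgen}

In this section we prove recovery guarantees for arbitrary images. Put $\eps=sh$. A unitary dilation reduces every statement to the case $s=1$, $h=\eps$, and we make this reduction in the proofs. We associate with $\lambda=(m,n)$ the point
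\[
p_\lambda=(\eps n_1,\,n_2,\,m_2/2)\in\R^3 .
\]

\subsection{Decay estimates and first variation}

\begin{Lemma}\label{Ldecay}
Let $s=1$, $0<\eps\le1$ and $N\in\mathbb N$. Let $\rho$ and $\rho_n$, $n\in\Z^2$, belong to a fixed bounded subset of the Schwartz space. For all $b,\omega\in\R^2$ and all $\lambda=(m,n)$, $\lambda'=(m',n')$,
\begin{enumerate}
\item $|\la\rho(\cdot-b)e_\omega,g_\lambda\ra|\le C_N\la b_m-b\ra^{-N}\la n-\omega\ra^{-N}$;
\item $\sum_n|\la\phi,\rho_n(\cdot-b)e_n\ra|^2\le C_N\int|\phi(x)|^2\la x-b\ra^{-N}dx$;
\item $|\la\chi g_{\lambda'},g_\lambda\ra|\le C_{N,\eps}\la\dist(b_m,M^h)\ra^{-N}\la\lambda-\lambda'\ra^{-N}$;
\item $|\la\psi(x_1/\eps)g_{\lambda'},g_\lambda\ra|\le C_N\,\eps\,\la m_1\ra^{-N}\la p_\lambda-p_{\lambda'}\ra^{-N}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Items (1) and (3) follow from integration by parts and the decay of the windows. For (2), the functions $\la x-b\ra^{N/2}\rho_n(x-b)e_n(x)$ have Gram matrix $O(\la n-n'\ra^{-3})$, so they form a Bessel sequence. For (4), substitute $x_1=\eps t$. The inner product becomes $\eps$ times a Fourier integral in $(t,x_2)$ at the frequency $(\eps(n_1-n_1'),n_2-n_2')$. Each derivative of its amplitude has $L^1$ norm $O(\la m_1\ra^{-N}\la m_2-m_2'\ra^{-N})$, uniformly in $\eps$. Now integrate by parts.
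\end{proof}

\begin{Lemma}\label{Lvar}
Let $a,c\in l_2$ and $d\in l_1$ satisfy $\sum(|a+c-rd|-|a+c|)\ge0$ for all $r>0$. Then there is a sequence $z$ with $|z|\le1$ such that $\re\sum\bar zd\le0$ and
\begin{equation}\label{defect}
0\le\Delta:=|c|-\re(\bar zc)\le2\min\{|a|,|c|\}.
\end{equation}
\end{Lemma}
\begin{proof}
Where $a+c\ne0$, put $z=(a+c)/|a+c|$. Elsewhere choose $|z|=1$ with $\bar zd=-|d|$. Divide the hypothesis by $r$ and let $r\to0$. Dominated convergence gives $-\re\sum\bar zd\ge0$. Finally, $0\le\Delta\le2|c|$ is clear, and $\re(\bar zc)=|a+c|-\re(\bar za)\ge|c|-2|a|$.
\end{proof}

\subsection{Recovery guarantee through Nyquist density}

In this subsection $M=\mathcal M_h$, and $L^2(M)$ denotes the functions in $L^2(\R^2)$ that vanish outside $M$.

\begin{Def}
The \emph{Nyquist density} of $\Lambda\subset\Z^2\times\Z^2$ is
\[
D(\Lambda)=\eps\cdot\sup_{m,\,n_2,\,I}\#\{n_1\in I:(m,(n_1,n_2))\in\Lambda\},
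\]
where $I$ runs over the half-open intervals of length $1/\eps$. We also put $\Gamma_R=\{(m,n):|m_1|>R\}$.
\end{Def}

The proof of \eqref{old} compares $f^\star$ with the true image, that is, it removes the whole error $u$ from $f^\star$. We instead remove a filtered version of $u$, in which each coefficient is multiplied by a smooth majorant $W$ of $|G^*u|$. This makes the gain quadratic. The obstacle is that filtering spreads $u$ outside the strip. We therefore use one-sided filters, which move the support inwards. Their symbols have an imaginary part $V$ which may be as large as $W$, but we will see that its contribution telescopes. The next two lemmas construct these filters. In both, $s=1$, $\eps\le1$, and the constants are independent of $u$, $\eps$ and $\eta$.

\begin{Lemma}\label{Lweight}
Let $u\in L^2(M)$, $c=G^*u$ and $0<\eta\le1$. There are smooth real functions $W,V\in L^2(\R^3)$ with the following properties, where $W_\lambda=W(p_\lambda)$.
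\begin{enumerate}
\item $|V|\le2W$, $\ W(p+q)\le C\la\eta q\ra^4W(p)$, and $|\partial^\alpha W|+|\partial^\alpha V|\le C_\alpha\eta^{|\alpha|}W$.
\item The Fourier transform of $W\pm iV$ is supported in $\{\theta\in\R^3:0\le\pm\theta_1\le\eta\}$.
\item $|c_\lambda|\le CW_\lambda$, and $\sum_{m_2,n}W_\lambda^2\le C\eta^{-6}\|u\|_2^2$ for each fixed $m_1$.
\item $S:=\sum_\lambda W_\lambda|c_\lambda|$ is finite, and $\sum_{\Lambda\cup\Gamma_R}W_\lambda|c_\lambda|\le C\big(D(\Lambda)+R^{-1}\big)S$ for all $\Lambda$ and $R\ge1$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $Q=[0,1)^3$ and $w_0(p)=\eps\sum_\lambda|c_\lambda|\one_Q(p-p_\lambda)$. Since $u$ is supported in $|x_1|\le1$, Lemma \ref{Ldecay}(2) gives
\begin{equation}\label{m1}
\sum_\lambda\la m_1\ra^2|c_\lambda|^2\le C\|u\|_2^2 .
\end{equation}
For fixed $m_1$, a unit cube contains $O(1/\eps)$ of the points $p_\lambda$. So the Cauchy--Schwarz inequality and \eqref{m1} give $\|w_0\|_2^2\le C\eps\|u\|_2^2$.

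Let $\mathcal H$ be the Hilbert transform in the first variable, which is an isometry of $L^2(\R^3)$. Put $w_{j+1}=|\mathcal Hw_j|$ and $w=\sum_{j\ge0}2^{-j}w_j$. Then
\[
w\ge w_0,\qquad\|w\|_2\le2\|w_0\|_2,\qquad|\mathcal Hw|\le2w .
\]
Let $\kappa$ be the convolution of $\la p\ra^{-4}$ with a fixed nonzero, nonnegative Schwartz function whose spectrum lies in the unit ball. Then $\kappa\asymp\la p\ra^{-4}$ and $|\partial^\alpha\kappa|\le C_\alpha\kappa$. Define
\[
W=\kappa(\eta\,\cdot)*w,\qquad V=\kappa(\eta\,\cdot)*\mathcal Hw .
\]
Item (1) follows from these properties of $\kappa$ and $w$. Item (2) holds because the Fourier transform of $w\pm i\mathcal Hw$ is $(1\pm\operatorname{sgn}\theta_1)\hat w$.

We have $u=\psi(x_1/\eps)u=\sum_{\lambda'}c_{\lambda'}\psi(x_1/\eps)g_{\lambda'}$. By Lemma \ref{Ldecay}(4),
\begin{equation}\label{repro}
|c_\lambda|\le C\eps\la m_1\ra^{-2}\sum_{\lambda'}\la p_\lambda-p_{\lambda'}\ra^{-8}|c_{\lambda'}| .
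\end{equation}
The right side is at most $C(\kappa(\eta\,\cdot)*w_0)(p_\lambda)\le CW_\lambda$. By (1) and Young's inequality,
\[
\sum_{m_2,n}W_\lambda^2\le C\eps^{-1}\|W\|_2^2\le C\eps^{-1}\eta^{-6}\|w_0\|_2^2 .
\]
This proves (3). Together with \eqref{m1} it gives $S<\infty$. Finally, \eqref{repro} and (1) give, for any index set $\Lambda'$,
\[
\sum_{\lambda\in\Lambda'}W_\lambda|c_\lambda|\le CS\,\sup_{\lambda'}\ \eps\sum_{\lambda\in\Lambda'}\la m_1\ra^{-2}\la p_\lambda-p_{\lambda'}\ra^{-4}.
\]
For fixed $m_1$, a translate of $Q$ contains at most $2D(\Lambda)/\eps$ points $p_\lambda$ with $\lambda\in\Lambda$. Hence the supremum is $O(D(\Lambda))$ for $\Lambda'=\Lambda$. It is $O(R^{-1})$ for $\Lambda'=\Gamma_R$.
\end{proof}

We regard $W$ and $V$ also as sequences, by evaluating them at $p_\lambda$. Write $\|\phi\|_W=\sum W|G^*\phi|$ and $t=x_1/\eps$. Define
\[
T_\pm\phi(x)=\int(W\pm iV)(\eps\xi_1,\xi_2,x_2)\,\hat\phi(\xi)\,e^{2\pi ix\cdot\xi}\,d\xi .
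\]
The symbols are bounded together with all their derivatives. So $T_\pm$ are bounded on $L^2$, by the Calder\'on--Vaillancourt theorem \cite[Ch.~VII]{Stein}.

\begin{Lemma}\label{Lcalc}
Let $\phi\in L^2$ with $\|\phi\|_W<\infty$.
\begin{enumerate}
\item For $q\in C_c^\infty(\R)$ we have $\|q(t)\phi\|_W\le C[q]\,\|\phi\|_W$, where $[q]=\int|\hat q(\theta)|\la\eta\theta\ra^4d\theta$.
\item $\|G^*T_\pm\phi-(W\pm iV)G^*\phi\|_1\le C\eta\|\phi\|_W$.
\item If $\phi$ is supported in $\{t_0\le t\le t_1\}$, then $T_+\phi$ is supported in $\{t_0-\eta\le t\le t_1\}$ and $T_-\phi$ is supported in $\{t_0\le t\le t_1+\eta\}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Expanding $\phi$ in the frame, it suffices to prove (1) and (2) for $\phi=g_{\lambda'}$, with $W_{\lambda'}$ in place of $\|\phi\|_W$ on the right.

1) For $\theta\in\R$ let $\omega=n'+(\theta/\eps,0)$. Lemma \ref{Lweight}(1) gives
\[
W_\lambda\le C\la\eta\theta\ra^4\la n-\omega\ra^4\la m-m'\ra^4W_{\lambda'} .
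\]
By Lemma \ref{Ldecay}(1), $\|e^{2\pi i\theta t}g_{\lambda'}\|_W\le C\la\eta\theta\ra^4W_{\lambda'}$. Now integrate against $\hat q(\theta)$.

2) Let $Z=W\pm iV$. Lemma \ref{Lweight}(1) gives
\begin{equation}\label{slow}
|Z(p+q)-Z(p)|\le C\eta|q|\la q\ra^4W(p).
\end{equation}
We have $T_\pm g_{\lambda'}-Z_{\lambda'}g_{\lambda'}=\rho(\cdot-b_{m'})e_{n'}$, where
\[
\rho(y)=\frac12\int\big[Z\big(p_{\lambda'}+(\eps\zeta_1,\zeta_2,y_2)\big)-Z(p_{\lambda'})\big]\,\hat g(\zeta)\,e^{2\pi iy\cdot\zeta}\,d\zeta .
\]
On $\supp\hat g$, the bracket and each of its derivatives in $(y,\zeta)$ are $O(\eta W_{\lambda'}\la y\ra^5)$. Integration by parts in $\zeta$ shows that each Schwartz seminorm of $\rho$ is $O(\eta W_{\lambda'})$. Hence $\|G^*T_\pm g_{\lambda'}-Z_{\lambda'}G^*g_{\lambda'}\|_1\le C\eta W_{\lambda'}$, by Lemma \ref{Ldecay}(1). The same lemma and \eqref{slow} give $\sum_\lambda|Z_\lambda-Z_{\lambda'}||\la g_{\lambda'},g_\lambda\ra|\le C\eta W_{\lambda'}$. Add these two bounds.

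3) We have $T_\pm\phi(x)=(k_{x_2}*\phi)(x)$, where $k_{x_2}\in L^2(\R^2)$ is the inverse Fourier transform of $\xi\mapsto Z(\eps\xi_1,\xi_2,x_2)$. By Lemma \ref{Lweight}(2), for almost every $x_2$ the kernel $k_{x_2}(y)$ is supported in $\{0\le\mp y_1\le\eta\eps\}$.
\end{proof}

We can now prove the key estimate.

\begin{Prop}\label{Pkey}
There are $\eps_0,c_0,R,C>0$, depending only on $g$, with the following property. Let $sh\le\eps_0$, $a\in l_2$ and $u\in L^2(M)$. Suppose that
\begin{equation}\label{minimal}
\sum\big(|a+G^*(u+v)|-|a+G^*u|\big)\ge0\qquad\text{for all }v\in L^2(M)\text{ with }G^*v\in l_1 .
\end{equation}
Then $\|u\|_2\le C\|\one_{(\Lambda\cup\Gamma_R)^c}\,a\|_2$ for every $\Lambda$ with $D(\Lambda)\le c_0$.
\end{Prop}
\begin{proof}
Let $\eta\in(0,1)$, to be fixed later, and assume $2\pi\eps\le\eta$. Take $c,W,V,S$ from Lemma \ref{Lweight}. We write $O(\eta S)$ for a sequence of $l_1$ norm at most $C\eta S$, with $C$ depending only on $g$.

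\emph{Step 1: the competitor.} Put
\[
r_\pm(t)=\frac{1\pm t}2\,\psi\Big(\frac{1\pm t}\eta\Big),\qquad u_\pm=\Big(\frac{1\pm t}2-r_\pm(t)\Big)u,\qquad v=T_+u_++T_-u_- .
\]
The function $u_+$ is supported in $\{-1+\eta\le t\le1\}$, and $u_-$ in $\{-1\le t\le1-\eta\}$. By Lemma \ref{Lcalc}(3), $v\in L^2(M)$. By scaling, $[r_\pm]=C\eta$. Also $tu=t\psi(t)u$. So Lemma \ref{Lcalc}(1) gives $\|r_\pm u\|_W\le C\eta S$ and $\|u_\pm\|_W\le CS$. Lemma \ref{Lcalc}(2) now yields
\[
G^*v=\sum_\pm(W\pm iV)\,G^*\Big(\frac{1\pm t}2u\Big)+O(\eta S)=Wc+V\,G^*(itu)+O(\eta S).
\]
In particular $G^*v\in l_1$.

\emph{Step 2: the term with $V$ is a difference quotient.} Choose $\ell\in\mathbb N$ with $\vartheta:=2\pi\ell\eps\in[\eta,2\eta]$. Multiplication by $e^{\mp i\vartheta t}=e^{\mp2\pi i\ell x_1}$ shifts Gabor coefficients:
\[
G^*(e^{\mp i\vartheta t}u)=c^\pm,\qquad c^\pm_{m,n}:=c_{m,\,n\pm(\ell,0)} .
\]
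The functions $\psi(t)\big(\pm it-(1-e^{\mp i\vartheta t})/\vartheta\big)$ have $C^6$ norm $O(\eta)$, so their norms $[\,\cdot\,]$ are $O(\eta)$. Put $U^\pm=W\pm V/2$. Then $U^\pm\ge0$, $U^+-U^-=V$ and $U^++U^-=2W$. By Lemma \ref{Lcalc}(1),
\begin{equation}\label{Gv}
G^*v=Wc+\frac1\vartheta\sum_\pm U^\pm(c-c^\pm)+O(\eta S).
\end{equation}

\emph{Step 3: minimality.} By \eqref{minimal}, Lemma \ref{Lvar} applies with $d=G^*v$. Let $z$ and $\Delta$ be as in that lemma. Since $U^\pm\ge0$,
\[
\re\sum\bar z\,U^\pm(c-c^\pm)\ge\sum U^\pm(|c|-|c^\pm|)-\sum U^\pm\Delta\ge-C\eta\vartheta S-\sum U^\pm\Delta .
\]
In the last step we shifted the summation index. The shift moves $p_\lambda$ by $\vartheta/2\pi$, so by \eqref{slow} it changes $U^\pm$ by at most $C\eta\vartheta W$. Inserting this into \eqref{Gv} gives
\[
0\ge\re\sum\bar z\,G^*v\ge(1-C\eta)S-\Big(1+\frac2\vartheta\Big)\sum W\Delta .
\]
Fix $\eta$ with $C\eta\le1/2$, and put $\eps_0=\eta/2\pi$. Then $S\le C_1\sum W\Delta$, where $C_1$ depends only on $g$.

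\emph{Step 4: conclusion.} Use $\Delta\le2|c|$ on $\Lambda\cup\Gamma_R$ and $\Delta\le2|a|$ elsewhere. Lemma \ref{Lweight}(3) and (4) give
\[
S\le C_2\big(D(\Lambda)+R^{-1}\big)S+C_2\sqrt R\,\|u\|_2\,\|\one_{(\Lambda\cup\Gamma_R)^c}\,a\|_2 .
\]
Choose $c_0$ and $R$ with $C_2(c_0+R^{-1})\le1/2$. Since $S$ is finite and $\|u\|_2^2=\sum|c|^2\le CS$, the claim follows.
\end{proof}

From now on, $\eps_0$, $c_0$ and $R$ denote the constants of Proposition \ref{Pkey}.

\begin{Th}\label{Tstrip}
Let $M=\mathcal M_h$, $sh\le\eps_0$ and $f,\nu\in L^2(\R^2)$. Then \textsc{(G-Inp)} has a solution. Every solution satisfies
\[
\|f^\star-f\|_2\le C\inf_{D(\Lambda)\le c_0}\|\one_{(\Lambda\cup\Gamma_R)^c}\,G^*f\|_2+C\|\nu\|_2 ,
\]
where $C$ depends only on $g$.
\end{Th}
\begin{proof}
For the bound, apply Proposition \ref{Pkey} to $a=G^*(f+P_K\nu)$ and $u=f^\star-f-P_K\nu$.

For existence, let $a^j\to G^*\tilde f$ in $l_2$, with each $a^j$ finitely supported. On $L^2(M)$ the functional $\|a^j+G^*u\|_1$ is finite at $0$, coercive and weakly lower semicontinuous. So it has a minimizer $u^j$. By Proposition \ref{Pkey} with $\Lambda=\emptyset$, the $u^j$ are bounded in $L^2$. Pass to a subsequence with a weak limit $u$. The terms in \eqref{minimal} for $(a^j,u^j)$ converge and are dominated by $|G^*v|$. Hence \eqref{minimal} holds for $(G^*\tilde f,u)$, and $\tilde f+u$ is a solution.
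\end{proof}

Proposition \ref{Pkey} also applies to the ordinary minimizers $u^j$ in this proof. It shows that $\tilde f+u^j$ satisfies the same bound, up to the truncation error $C\|a^j-G^*\tilde f\|_2$.

\subsection{Recovery guarantee through cluster coherence}

Now let $M$ be arbitrary. We use the cluster coherence of \cite{DK,KKZ}, with $\chi$ in place of the indicator of $M$:
\[
\mu_c(\Lambda)=\sup_{\lambda'}\sum_{\lambda\in\Lambda}|\la\chi g_{\lambda'},g_\lambda\ra| .
\]

\begin{Th}\label{Tcoh}
Let $sh\le1$, $0\le\mu<1/2$ and $f,\nu\in L^2(\R^2)$. Then \textsc{(G-Rel)} has a solution. Every solution satisfies
\[
\|f^\star-f\|_2\le C\inf_{\mu_c(\Lambda)\le\mu}\|\one_{\Lambda^c}G^*f\|_2+C\|\nu\|_2 ,
\]
where $C$ depends only on $g$, $sh$ and $\mu$.
\end{Th}
\begin{proof}
Put $a=G^*(f+P_K\nu)$, $u=f^\star-f-P_K\nu$, $c=G^*u$ and $X=G^*\chi G$. Then
\[
c':=G^*\big((1-\chi)(f^\star-\tilde f)\big)=G^*((1-\chi)u)=c-Xc .
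\]
For $0<\eta\le1$ define
\[
W_\lambda=\sum_{\lambda'}(1+\eta|\lambda-\lambda'|)^{-5}|c_{\lambda'}|,\qquad S=\sum W|c| .
\]
Then $W\ge|c|$, $\|W\|_2\le C\eta^{-4}\|c\|_2$, and $|W_\lambda-W_{\lambda'}|\le C\eta\la\lambda-\lambda'\ra^5W_{\lambda'}$. By Lemma \ref{Ldecay}, the entries of $G^*G$ and $X$ are $O(\la\lambda-\lambda'\ra^{-10})$. Each of these two matrices $Y$ therefore satisfies
\begin{equation}\label{comm}
\|Y(Wc)-W\,Yc\|_1\le C\eta S .
\end{equation}
For $v=G(Wc)$ this gives $G^*v=Wc+O(\eta S)$ and $G^*((1-\chi)v)=Wc'+O(\eta S)$ in $l_1$.

Compare $f^\star$ with $f^\star-rv$. Lemma \ref{Lvar} applies to the concatenated sequences $(a,0)$, $(c,2c')$ and $(G^*v,2G^*((1-\chi)v))$. By \eqref{defect}, $\Delta$ vanishes on the second block. We obtain
\[
S+2\sum W|c'|\le2\sum_\Lambda W|c|+2\sum_{\Lambda^c}W|a|+C\eta S .
\]
Since $c=c'+Xc$, the bound \eqref{comm} and the definition of $\mu_c$ give
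\[
\sum_\Lambda W|c|\le\sum W|c'|+\mu S+C\eta S .
\]
Therefore $(1-2\mu-C\eta)S\le C\eta^{-4}\|c\|_2\|\one_{\Lambda^c}a\|_2$. Choose $\eta$ small and use $S\ge\|c\|_2^2=\|u\|_2^2$. This proves the bound.

The argument applies to any $a\in l_2$. Hence existence follows as in Theorem \ref{Tstrip}, by minimizing $\|a^j+G^*u\|_1+2\|G^*((1-\chi)u)\|_1$ over $L^2(\R^2)$.
\end{proof}

\subsection{Instability of the exact constraint for curved holes}

The relaxation in Theorem \ref{Tcoh} is not an artifact of the proof. The next result shows that Theorem \ref{Tstrip} has no analogue for a disc, even with $f=0$ and $\Lambda=\emptyset$.

\begin{Th}\label{Tkak}
Let $M$ be a bounded domain with $C^1$ boundary, let $s>0$, and let $f=0$. For every $L\ge1$ there is $\nu\in C_c^\infty(\R^2)$ such that every minimizer of \textsc{(G-Inp)} satisfies $\|f^\star\|_2>L\|P_K\nu\|_2$.
\end{Th}
\begin{proof}
Suppose that the claim fails for some $L$. Let $H=\{x_1>0\}$, $Q=[0,1]^2$, $\tilde Q=Q+(2,0)$ and $\sigma=1/(8L)$. By modulating a wide bump, we find $q_0\in C_c^\infty(H)$ with $\|q_0\|_2=1$ and $\|\hat q_0\|_{L^2(\R^2\setminus\tilde Q)}\le\sigma$.

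Consider the restrictions to $H$ of the functions $\phi_0$ with $\hat\phi_0\in C_c^\infty(Q)$. They are dense in the space of all elements of $L^2(H)$ with spectrum in $\R\times[0,1]$. Indeed, if such an element is orthogonal to all of them, its Fourier transform vanishes on $Q$. For almost every $\xi_2$ this transform is a Hardy space function of $\xi_1$, so it vanishes identically. The function $q_0$ is within distance $\sigma$ of this space. We can thus fix such a $\phi_0$ with $\|\phi_0-q_0\|_{L^2(H)}\le1/2$. In particular $|\la\phi_0,q_0\ra|\ge1/2$.

We use the following form of the Besicovitch construction \cite[Ch.~X, \S1]{Stein}. For every $\theta>0$ there are $J$ rectangles $R_j$ of size $1\times J^{-1}$ with $|\bigcup R_j|\le\theta$, and unit vectors $\tau_j$ along their long sides, such that the rectangles $\tilde R_j=R_j+2\tau_j$ are disjoint.

For $r>0$, let $\xi\mapsto A_j\xi+\omega_j$ map $Q$ onto $rR_j$ and $\tilde Q$ onto $r\tilde R_j$, with $A_j/r$ independent of $r$. Let $y_j$ maximize $x\cdot\tau_j$ over $\overline M$. Define the unitary operators
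\[
U_j\phi(x)=|\det A_j|^{1/2}\,e_{\omega_j}(x)\,\phi\big(A_j^T(x-y_j)\big).
\]
Then $U_jq_0$ is supported in $\{(x-y_j)\cdot\tau_j>0\}$, which is disjoint from $M$. Since $\partial M$ is $C^1$, we have $\|P_KU_j\phi_0\|_2\to\|\phi_0\|_{L^2(H)}\le3/2$ as $r\to\infty$. Fix $\Theta\in C_c^\infty$, independent of $\theta$, with $0\le\Theta\le1$ and $\Theta=1$ near $\overline M$. Take $r$ so large that, for all $j$, $\|P_KU_j\phi_0\|_2\le2$ and $\Theta=1$ on $\supp U_jq_0$.

With independent random signs $\delta_j$, put
\[
\phi=J^{-1/2}\sum_j\delta_jU_j\phi_0,\qquad q=J^{-1/2}\sum_j\delta_jU_jq_0 .
\]
The spectrum of $\phi$ has measure at most $r^2\theta$, so $\|\hat\phi\|_1\le r\theta^{1/2}\|\phi\|_2$. Split $\hat q=q'+q''$, where $q'$ is obtained by restricting the $j$-th term to $r\tilde R_j$. These sets are disjoint and $|\det A_j|=r^2/J$. Hence $\|q'\|_\infty\le r^{-1}\|\hat q_0\|_\infty$. Moreover $\mathbb E\|q''\|_2^2\le\sigma^2$.

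By assumption, for $\nu=\Theta\phi$ there is a minimizer with $\|f^\star\|_2\le L\|P_K\phi\|_2$. Since $\nu$ is feasible,
\[
\|\widehat{f^\star}\|_1\le C\|G^*f^\star\|_1\le C\|G^*(\Theta\phi)\|_1\le C\|\hat\phi\|_1\sup_\omega\|G^*(\Theta e_\omega)\|_1\le C'\|\hat\phi\|_1 ,
\]
where $C'$ depends only on $g$, $s$ and $\Theta$. On $\supp q$ we have $f^\star=\phi$. Thus
\[
|\la\phi,q\ra|=|\la f^\star,q\ra|\le C'\theta^{1/2}\|\hat q_0\|_\infty\|\phi\|_2+L\|P_K\phi\|_2\|q''\|_2 .
\]
Now $\mathbb E\la\phi,q\ra=\la\phi_0,q_0\ra$, $\mathbb E\|\phi\|_2^2=\|\phi_0\|_2^2$ and $\mathbb E\|P_K\phi\|_2^2\le4$. Taking expectations gives
\[
\tfrac12\le C'\theta^{1/2}\|\hat q_0\|_\infty\|\phi_0\|_2+\tfrac14 .
\]
This is false for small $\theta$.
\end{proof}

\section{Mathematical models of texture and cartoon}

We now describe the images and missing regions to which we apply the theory.

\subsection{Textured cartoons}

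\begin{Def}
Let $1<\beta\le2$, $k\in\mathbb N$ and $A\ge1$. The class $\mathcal F^\beta(k,A)$ of \emph{textured cartoons} consists of the functions
\[
f=\sum_{i=1}^k\varphi_i\,\one_{\Omega_i}\,e_{\omega_i}
\]
with the following properties. The frequencies $\omega_i\in\R^2$ are arbitrary. Each $\varphi_i$ is $1$-Lipschitz and supported in $[-1,1]^2$. Each $\Omega_i\subset[-2,2]^2$ is a domain with $C^1$ boundary. For every $y\in\partial\Omega_i$, the tangent half-plane $H_y$ on the side of $\Omega_i$ satisfies
\begin{equation}\label{flat}
|(\Omega_i\triangle H_y)\cap B(y,r)|\le Ar^{1+\beta},\qquad r>0 .
\end{equation}
\end{Def}

Every $C^\beta$ boundary satisfies \eqref{flat} for some $A$. The classical cartoons $\varphi_1+\varphi_2\one_\Omega$ correspond to $\omega_1=\omega_2=0$ and $\Omega_1=B(0,2)$. A term with $\omega_i\ne0$ and $\Omega_i=B(0,2)$ is a texture with a continuous envelope. A general term is a texture that ends at a curved edge. Different terms may share an edge, and we assume neither a bound on the frequencies nor any separation between them. We write $d_i(x)=\dist(x,\partial\Omega_i)$.

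\subsection{The missing part}

An edge that runs along the inside of a gap cannot be located, so we need a crossing condition.

\begin{Def}
We call $f\in\mathcal F^\beta(k,A)$ \emph{transversal} if each $\partial\Omega_i$ meets the line $x_1=0$ in at most $A$ points, and its unit tangent $\tau$ satisfies $|\tau_1|\ge1/A$ at all of its points $y$ with $|y_1|\le1/A$.
\end{Def}

\begin{Def}
Let $M$, $h$ and $s$ be given. A unit vector $\tau$ is \emph{free at} $x$ if every segment of length $1/s$ that is parallel to $\tau$ and meets $B(x,2\sqrt h)$ intersects $M^h$ in a set of length at most $Ah$. We call $M$ \emph{thin for} $f$ if some direction is free at each point of the plane, and the tangent is free at each point of each $\partial\Omega_i$. The \emph{exposure} of $f$ to $M$ is
\[
\mathcal E=\int_{M^h}E(x)\,dx,\qquad E(x)=h^2\la x\ra^{-3}+h^{\beta-1}\sum_{i=1}^k\la d_i(x)/h\ra^{-3}.
\]
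\end{Def}

Thinness requires no smoothness of $M$. One example is the $h$-neighbourhood of finitely many fixed compact $C^1$ arcs that meet the edges transversally, with $A$ large and $h$ small. Another is any union of sets of diameter at most $h$ at mutual distance at least $2/s$, with $A\ge3$ and $sh<1/2$. Such a union may cover a fixed fraction of the image. For the strip and for the first example we have
\begin{equation}\label{scratch}
|M^h\cap\{d_i\le r\}|\le Chr\qquad\text{for all }r\ge h\text{ and all }i .
\end{equation}
Since $d_i(x)\le|x|+3$, summation over dyadic $r$ shows that \eqref{scratch} implies $\mathcal E\le C'h^{1+\beta}$.

\section{Inpainting of cartoon and texture}

In this section we state the main result and draw two further consequences from Theorem \ref{Tstrip}.

\subsection{The inpainting theorem for cartoon and texture}

\begin{Th}\label{Tmain}
For all $k$ and $A$ there is $\eps_1>0$ with the following property. For each $\eps\in(0,\eps_1]$ there are $C,h_0>0$, depending only on $g,k,A,\eps$, such that the statements below hold for all $h\le h_0$, $s=\eps/h$, $\beta\in(1,2]$ and $\nu\in L^2(\R^2)$.
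\begin{enumerate}
\item Let $M=\mathcal M_h$ and let $f\in\mathcal F^\beta(k,A)$ be transversal. Every solution of \textsc{(G-Inp)} satisfies
\[
\|f^\star-f\|_2\le C\big(h^{(1+\beta)/2}+\|\nu\|_2\big).
\]
The bound remains true if we add to $f$ any $\mathcal T\in L^2$ with $D(\supp G^*\mathcal T)\le c_0/2$.
\item This rate is optimal. Let $M=\mathcal M_h$, and let $A$ exceed an absolute constant. For every map $\mathcal R:L^2\to L^2$ there is a transversal $f\in\mathcal F^\beta(1,A)$, with $\omega_1=0$, such that
\[
\|\mathcal R(P_Kf)-f\|_2\ge\tfrac18h^{(1+\beta)/2}.
\]
\item Let $f\in\mathcal F^\beta(k,A)$ and let $M$ be thin for $f$. Every solution of \textsc{(G-Rel)} satisfies
\[
\|f^\star-f\|_2\le C\big(\mathcal E^{1/2}+\|\nu\|_2\big).
\]
Under \eqref{scratch}, the rate is again $h^{(1+\beta)/2}$.
\end{enumerate}
\end{Th}

The proof is given in Section \ref{Sproof}. The algorithms use no knowledge of $\beta$, the edges, the frequencies or the noise level. The additional texture $\mathcal T$ may have any amplitude and infinitely many frequencies. For instance, when $\eps$ is small, its spectrum may be any union of squares of side $s$ whose centres are $1/h$ apart.

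For $\beta=2$, the error in (1) is that of misplacing an edge by $O(h^2)$ inside the gap. This corresponds to resolving frequencies up to $h^{-2}$, which is the range in which the band-by-band shearlet results of \cite{KKZ} apply. Here it is reached by isotropic atoms of a single size.

\subsection{Comparison with linear prediction}

Let $\mathcal P_A$ be the set of complex measures $\gamma$ of total variation at most $A$ that are supported in $\{|x_1|\ge2h,\ |x|\le Ah\}$. Inside $\mathcal M_h$, the prediction $\gamma*f$ uses only known data. Examples are copying a nearby patch, interpolating along a direction that crosses the strip, and linear prediction of bounded order and gain. The next theorem compares \textsc{(G-Inp)} with an oracle that sees the true image and picks the best predictor at each position along the strip. Oracle inequalities of this type are known for denoising \cite{JN}, where the estimator fits a filter to the data. Algorithm \textsc{(G-Inp)} fits no filter.

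\begin{Th}\label{Toracle}
For all $A$ and $N$ there are $\eps_2,C>0$ with the following property. Let $M=\mathcal M_h$, $sh\le\eps_2$ and $f,\nu\in L^2(\R^2)$. Every solution of \textsc{(G-Inp)} satisfies
\[
\|f^\star-f\|_2^2\le C\sum_{j\in\Z}\ \inf_{\gamma\in\mathcal P_A}\int|f-\gamma*f|^2\,\la sx-(0,j/2)\ra^{-N}dx+C\|\nu\|_2^2 .
\]
\end{Th}
\begin{proof}
Take $s=1$. Consider the functions $1-\hat\sigma$ on $\R$, where $\sigma$ is a measure on $\{2\le|r|\le A\}$ of total variation at most $A$. They are entire, none vanishes identically, and they form a compact family under locally uniform convergence. Hence there is $\theta=\theta(A,c_0)>0$ such that all of them satisfy
\begin{equation}\label{sublevel}
|\{t\in[0,2]:|1-\hat\sigma(t)|\le2\theta\}|\le c_0 .
\end{equation}
Otherwise a member of the family would vanish on a set of positive measure.

Choose any $\gamma_j\in\mathcal P_A$, and put $q_j=1-\hat\gamma_j$ and $\Lambda=\{(m,n):|q_{m_2}(n)|\le\theta\}$. We have $|\partial^\alpha q_j|\le C_{A,\alpha}\eps^{|\alpha|}$. So for small $\eps$, $|q_j-q_j(n)|\le\theta/2$ on $n+[-1,1]^2$. Each function $t\mapsto q_j(\xi+(t/\eps,0))$ belongs to the family above. Each index counted in $D(\Lambda)$ contributes its own interval of length $\eps$ to the set in \eqref{sublevel}. Hence $D(\Lambda)\le c_0$.

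For $(m,n)\notin\Lambda$ and $j=m_2$, define $\hat\rho_n=\frac12\hat g/\overline{q_j(n+\cdot)}$. These functions lie in a bounded subset of the Schwartz space, and
\[
\la f,g_{m,n}\ra=\la f-\gamma_j*f,\ \rho_n(\cdot-b_m)e_n\ra .
\]
Apply Lemma \ref{Ldecay}(2), sum over $j$ and $|m_1|\le R$, and use Theorem \ref{Tstrip}. Finally, take the infimum over the $\gamma_j$.
\end{proof}

\subsection{Multi-scale separation and inpainting}

We return to the model of \cite{DLK}, with $s$ fixed and $\nu=0$. Let $\hat F_j=\hat F(4^{-j}\cdot)$, where $\hat F$ is smooth and supported in $\{1/16\le|\xi|_\infty\le1/2\}$. Fix $w\in C_c^\infty(\R)$ and $r>0$. The $j$-th band of the image is $f_j=\mathcal C_j+\mathcal T_j$, where
\[
\hat{\mathcal C}_j(\xi)=\hat F_j(\xi)\,\hat w(\xi_1)\,\frac{i\,\one_{\{|\xi_2|\ge r\}}}{2\pi\xi_2},\qquad
\mathcal T_j=F_j*\sum_{n\in I_j}d_n\,g_{0,n},\qquad\sum_{n\in I_j}|d_n|^2\le C4^{-j}.
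\]
In \cite{DLK} both components have norm comparable to $2^{-j}$. The missing region is $\mathcal M_{h_j}$. Let $\mathcal S_t$ denote entrywise soft thresholding at level $t$.

\begin{Cor}\label{Cmulti}
There are $c,C_1>0$ such that the following holds whenever $(1+|I_j|)h_j\le c$. Let $f_j^\star$ solve \textsc{(G-Inp)} for $f_j$. Put $\mathcal T_j^\star=G\,\mathcal S_t(G^*f_j^\star)$ with $t=C_14^{-j}$, and $\mathcal C_j^\star=f_j^\star-\mathcal T_j^\star$. Then, for all $N$,
\begin{gather*}
\|f_j^\star-f_j\|_2\le C_N2^{-j}h_j^N,\\
\|\mathcal C_j^\star-\mathcal C_j\|_2+\|\mathcal T_j^\star-\mathcal T_j\|_2\le C_N2^{-j}\big(h_j^N+(4^{-j}|I_j|)^{1/4}\big).
\end{gather*}
\end{Cor}
\begin{proof}
On $\supp\hat F_j$, one of $|\xi_1|,|\xi_2|$ is at least $4^j/16$. Hence
\begin{equation}\label{Cj}
|\hat{\mathcal C}_j(\xi)|\le C_N4^{-j}\la\xi_1\ra^{-N}\one_{\{|\xi_2|\le4^j\}} .
\end{equation}
Let $\Lambda$ consist of all $(m,n)$ with $n\in I_j+\{-1,0,1\}^2$ or $|n_1|\le c_0/(4sh_j)$. For small $c$ we have $sh_j\le\eps_0$ and $D(\Lambda)\le c_0/2+sh_j(1+3|I_j|)\le c_0$. Outside $\Lambda$, the coefficients of $\mathcal T_j$ vanish, and those of $\mathcal C_j$ depend only on the frequencies with $|\xi_1|\ge c_0/(8h_j)$. The first bound now follows from \eqref{Cj} and Theorem \ref{Tstrip}.

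Let $a=G^*\mathcal C_j$ and $b=G^*\mathcal T_j$. By \eqref{Cj}, we can choose $C_1$ so that $|a|\le t$. Then $|\mathcal S_t(a+b)-b|\le\min\{|b|,2t\}$, because $\mathrm{id}-\mathcal S_t$ is the projection onto the disc of radius $t$. Since $\|F_j\|_1$ is constant, Lemma \ref{Ldecay}(1) gives $\|b\|_1\le C\sum|d_n|\le C2^{-j}|I_j|^{1/2}$. Thus
\[
\|\mathcal S_t(a+b)-b\|_2^2\le2t\|b\|_1\le C4^{-j}(4^{-j}|I_j|)^{1/2}.
\]
The second bound follows, since $G\mathcal S_tG^*$ is $1$-Lipschitz.
\end{proof}

In \cite{DLK} the texture has $O(2^{\alpha j})$ frequencies for some $\alpha\in(0,2)$, and $h_j=o(2^{-\alpha'j})$ for some $\alpha'>\alpha$. Corollary \ref{Cmulti} covers this range. When $|I_j|$ is bounded, it also allows $h_j\to0$ arbitrarily slowly. In the range of \cite{DLK}, our inpainting error is $o(2^{-Nj})$ for every $N$, as theirs is. Our bound on the separation error decays more slowly than theirs.

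\section{Extensions and future directions}

We list some questions that our results leave open.
\begin{enumerate}
\item \textbf{Rich textures.} The window in Theorem \ref{Tmain} grows with $k$. A texture with about $1/h$ closely spaced frequencies in a row calls for a window of fixed size, while our analysis of curved edges needs a window of size about $h$. Two dictionaries may be necessary in this regime.
\item \textbf{The exact constraint.} Theorem \ref{Tkak} uses carefully designed noise. We do not know whether \textsc{(G-Inp)} attains the optimal rate for noiseless cartoons and curved scratches, or whether it is stable for polygonal holes.
\item \textbf{Other data.} It would be interesting to treat randomly missing pixels, and volumetric data with singularities on both curves and surfaces.
\end{enumerate}

The remaining sections contain the proof of Theorem \ref{Tmain}. Section \ref{Ssparse} bounds the coefficients outside a suitable cluster, and Section \ref{Scoh} bounds the coherence of that cluster. Throughout, $s=\eps/h$ with $\eps,h\le1$.

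\section{Relative sparsity of textured cartoons}\label{Ssparse}

Let $f\in\mathcal F^\beta(k,A)$. For each $i$ and $m$ we choose a unit vector $\tau_{i,m}$. If $d_i(b_m)\le\sqrt h$, it is the tangent at a point of $\partial\Omega_i$ closest to $b_m$. Otherwise it is arbitrary. The cluster in the window $m$ is
\[
\Lambda_m=\bigcup_{i=1}^k\Lambda_{i,m},\qquad\Lambda_{i,m}=\{n\in\Z^2:|(n-\omega_i/s)\cdot\tau_{i,m}|\le2\}.
\]

\begin{Prop}\label{Psparse}
For every $R'>0$ there is $C=C(g,k,A,\eps,R')$ such that
\[
\sum_{\dist(b_m,M^h)\le R'/s}\ \sum_{n\notin\Lambda_m}|\la f,g_{m,n}\ra|^2\le C\mathcal E .
\]
\end{Prop}
\begin{proof}
We first show that, for every $m$,
\begin{equation}\label{window}
\sum_{n\notin\Lambda_m}|\la f,g_{m,n}\ra|^2\le Ch^2E(b_m).
\end{equation}
It suffices to treat one term $\varphi\one_\Omega e_\omega$. Write $b=b_m$, $\tau=\tau_{i,m}$ and $d=d_i(b)$. If $d\le\sqrt h$, let $H=H_y$, where $y$ is the chosen closest point. Otherwise let $H=\R^2$ if $b\in\Omega$, and $H=\emptyset$ if not.

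In all cases $\one_H$ is invariant under translations along $\tau$. So the Fourier transform of $\varphi(b)\one_He_\omega$ is supported in the line $\{(\xi-\omega)\cdot\tau=0\}$. For $n\notin\Lambda_{i,m}$ this line misses $sn+[-s,s]^2$. We may therefore subtract this function without changing the coefficients in \eqref{window}. Since $|\varphi|\le1$, Lemma \ref{Ldecay}(2) bounds the left side of \eqref{window} by $C(I_1+I_2)$, where
\[
I_1=\int|\varphi(x)-\varphi(b)|^2\Big\la\frac{x-b}h\Big\ra^{-8}dx,\qquad I_2=\int_{\Omega\triangle H}\Big\la\frac{x-b}h\Big\ra^{-8}dx .
\]
The Lipschitz bound gives $I_1\le Ch^4$. For $|b|>3$, the support condition gives $I_1\le C(h/|b|)^8$. Thus $I_1\le Ch^4\la b\ra^{-3}$.

The set $\Omega\triangle H$ does not meet $B(b,d)$. When $H=H_y$, this holds because the disc misses $\partial\Omega$ and is tangent to it at $y$. If $d\le\sqrt h$, then \eqref{flat} gives $|(\Omega\triangle H)\cap B(b,r)|\le A(2r)^{1+\beta}$ for $r\ge d$. Hence
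\[
I_2\le C\sum_{j\ge0,\ 2^jh\ge d}2^{-8j}(2^jh)^{1+\beta}\le Ch^{1+\beta}\la d/h\ra^{-3}.
\]
If $d>\sqrt h$, then $I_2\le Ch^2(d/h)^{-6}\le Ch^3(d/h)^{-4}$, which gives the same bound. This proves \eqref{window}.

If $\dist(b_m,M^h)\le R'/s$, then $M^h$ contains a disc of radius $h$ within distance $Ch$ of $b_m$. These discs have bounded overlap, and $E$ changes by at most a constant factor over distances $Ch$. So the sum of $h^2E(b_m)$ over these $m$ is at most $C\mathcal E$.
\end{proof}

\section{Cluster coherence for textured cartoons}\label{Scoh}

Let $M$ be thin for $f$. Whenever $d_i(b_m)>\sqrt h$, choose $\tau_{i,m}$ to be free at $b_m$. Put
\[
\Lambda=\{(m,n):n\in\Lambda_m\ \text{ or }\ \dist(b_m,M^h)>R'/s\}.
\]

\begin{Prop}\label{Pcoh}
If $h\le\eps^4$, then $\mu_c(\Lambda)\le C_g\,kA\sqrt\eps+C_{g,\eps}/R'$.
\end{Prop}
\begin{proof}
Rescale to $s=1$, and keep the name $M^h$ for the rescaled set. By Lemma \ref{Ldecay}(3), the windows with $\dist(b_m,M^h)>R'$ contribute at most $C_{g,\eps}/R'$. It remains to show that, for all $i$, $m$ and $\lambda'=(m',n')$,
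\begin{equation}\label{line}
\sum_{n\in\Lambda_{i,m}}|\la\chi g_{\lambda'},g_{m,n}\ra|\le C_gA\sqrt\eps\,\la m-m'\ra^{-3}.
\end{equation}
Let $\tau=\tau_{i,m}$. The radius $\sqrt h$ has been rescaled to $\eps/\sqrt h\ge1/\eps$. So, by thinness, every unit segment that is parallel to $\tau$ and meets $B(b_m,1/\eps)$ intersects $M^h$ in length at most $A\eps$.

For $|\alpha|\le2$ let $F_\alpha(y)=y^\alpha(\chi g_{m',0}\overline{g_{m,0}})(b_m+y)$. Then
\[
|F_\alpha(y)|+\eps|\nabla F_\alpha(y)|\le C_g\la m-m'\ra^{-3}\la y\ra^{-4}\one_{M^h}(b_m+y).
\]
For $\theta\in\R$ put $\Pi(t)=\int F_\alpha(r\tau+t\tau^\perp)e^{-2\pi ir\theta}dr$. Cut the line of integration into unit segments. On those that meet $B(0,1/\eps)$, use thinness. On the others, use $\la y\ra^{-4}\le\eps\la y\ra^{-3}$. We obtain
\[
|\Pi(t)|+\eps|\Pi'(t)|\le C_gA\eps\,\la m-m'\ra^{-3}\la t\ra^{-2}.
\]
The Carlson--Beurling inequality $\|\hat\Pi\|_1\le C\|\Pi\|_2^{1/2}\|\Pi'\|_2^{1/2}$ now gives
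\begin{equation}\label{slice}
\int_{\xi\cdot\tau=\theta}|\hat F_\alpha|\le C_gA\sqrt\eps\,\la m-m'\ra^{-3}\qquad\text{for all }\theta .
\end{equation}
Finally, the embedding $W^{2,1}\subset L^\infty$ on a unit square gives
\[
|\la\chi g_{\lambda'},g_{m,n}\ra|=|\hat F_0(n-n')|\le C\sum_{|\alpha|\le2}\int_{n-n'+[0,1)^2}|\hat F_\alpha| .
\]
For $n\in\Lambda_{i,m}$ these squares are disjoint, and on their union $\xi\cdot\tau$ ranges in an interval of length $6$. So \eqref{slice} implies \eqref{line}.
\end{proof}

\section{Proof of Theorem \ref{Tmain}}\label{Sproof}

\begin{proof}
Choose $\eps_1\le\eps_0$ with $5kA\eps_1\le c_0/2$ and $C_gkA\sqrt{\eps_1}\le1/8$. Take $h_0\le\min\{\eps^4,(4A)^{-2}\}$.

1) Whenever $d_i(b_m)>\sqrt h$, choose $\tau_{i,m}=(1,0)$. Let
\[
\Lambda=\{(m,n):|m_1|\le R,\ n\in\Lambda_m\}\cup\supp G^*\mathcal T,
\]
where $\mathcal T=0$ if no texture is added. For $|m_1|\le R$, the first coordinate of $b_m$ has modulus at most $Rh/(2\eps)$. This is at most $\sqrt h$ after decreasing $h_0$. So the boundary points used to define $\tau_{i,m}$ satisfy $|y_1|\le2\sqrt h\le1/A$. By transversality, the first coordinate of $\tau_{i,m}$ has modulus at least $1/A$. Hence, for fixed $n_2$, the set $\Lambda_{i,m}$ contains at most $4A+1$ values of $n_1$. It follows that $D(\Lambda)\le5kA\eps+c_0/2\le c_0$. Theorem \ref{Tstrip} and Proposition \ref{Psparse}, with $R'=R$, bound the error by $C(\mathcal E^{1/2}+\|\nu\|_2)$.

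It remains to check \eqref{scratch}. In the slab $|y_1|<1/A$, the curve $\partial\Omega_i$ consists of at most $A$ graphs of $A$-Lipschitz functions. Let $h\le r\le1/(4A)$, $|x_1|\le2h$ and $d_i(x)\le r$. Then $x_2$ is within $4Ar$ of the height of one of the points where $\partial\Omega_i$ meets $x_1=0$. This gives \eqref{scratch} for such $r$. For larger $r$ it follows from $\Omega_i\subset[-2,2]^2$. Thus $\mathcal E\le Ch^{1+\beta}$.

2) Let $\Omega=B(0,1/2)$, and obtain $\Omega'$ by raising its upper boundary by $h^\beta\psi(2x_1/h)$. The derivative of this bump is $(\beta-1)$-H\"older with an absolute constant. So, for small $h$, both domains satisfy \eqref{flat} and the transversality condition with an absolute constant. Let $\varphi=\min\{1/4,(1-|x|_\infty)_+\}$. The images $\varphi\one_\Omega$ and $\varphi\one_{\Omega'}$ agree outside $\mathcal M_h$, and their $L^2$ distance is at least $\frac14h^{(1+\beta)/2}$. Any map $\mathcal R$ returns the same output for both, so it errs by at least half this distance on one of them.

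3) Choose $R'$ with $C_{g,\eps}/R'\le1/8$. By Proposition \ref{Pcoh}, the cluster of Section \ref{Scoh} satisfies $\mu_c(\Lambda)\le1/4$. By Proposition \ref{Psparse}, $\|\one_{\Lambda^c}G^*f\|_2^2\le C\mathcal E$. Theorem \ref{Tcoh} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} L. D. Abreu and M. Speckbacher, \emph{Donoho--Logan large sieve principles for modulation and polyanalytic Fock spaces}, arXiv:1808.02258.

\bibitem{BVSO} M. Bertalmio, L. Vese, G. Sapiro and S. Osher, \emph{Simultaneous structure and texture image inpainting}, IEEE Trans. Image Process. 12 (2003), 882--889.

\bibitem{CD} E. J. Cand\`es and D. L. Donoho, \emph{New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities}, Comm. Pure Appl. Math. 57 (2004), 219--266.

\bibitem{CK} T. F. Chan and S. H. Kang, \emph{Error analysis for image inpainting}, J. Math. Imaging Vision 26 (2006), 85--103.

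\bibitem{Do} V. T. Do, \emph{Multi-component separation, inpainting and denoising with recovery guarantees}, arXiv:2202.02806.

\bibitem{DLK} V. T. Do, R. Levie and G. Kutyniok, \emph{Analysis of simultaneous inpainting and geometric separation based on sparse decomposition}, arXiv:2009.09398.

\bibitem{DK} D. L. Donoho and G. Kutyniok, \emph{Microlocal analysis of the geometric separation problem}, Comm. Pure Appl. Math. 66 (2013), 1--47.

\bibitem{DL} D. L. Donoho and B. F. Logan, \emph{Signal recovery and the large sieve}, SIAM J. Appl. Math. 52 (1992), 577--591.

\bibitem{DS} D. L. Donoho and P. B. Stark, \emph{Uncertainty principles and signal recovery}, SIAM J. Appl. Math. 49 (1989), 906--931.

\bibitem{ESQD} M. Elad, J.-L. Starck, P. Querre and D. L. Donoho, \emph{Simultaneous cartoon and texture image inpainting using morphological component analysis (MCA)}, Appl. Comput. Harmon. Anal. 19 (2005), 340--358.

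\bibitem{Fef} C. Fefferman, \emph{The multiplier problem for the ball}, Ann. of Math. 94 (1971), 330--336.

\bibitem{GK} M. Genzel and G. Kutyniok, \emph{Asymptotic analysis of inpainting via universal shearlet systems}, SIAM J. Imaging Sci. 7 (2014), 2301--2339.

\bibitem{Gul} O. G. Guleryuz, \emph{Nonlinear approximation based image recovery using adaptive sparse reconstructions and iterated denoising, Parts I and II}, IEEE Trans. Image Process. 15 (2006), 539--571.

\bibitem{GLR} K. Guo, D. Labate and J. P. Rodriguez Ayllon, \emph{Image inpainting using sparse multiscale representations: image recovery performance guarantees}, Appl. Comput. Harmon. Anal. 49 (2020), 343--380.

\bibitem{JN} A. Juditsky and A. Nemirovski, \emph{Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities}, Appl. Comput. Harmon. Anal. 27 (2009), 157--179.

\bibitem{KMA} A. Kaup, K. Meisinger and T. Aach, \emph{Frequency selective signal extrapolation with applications to error concealment in image communication}, AE\"U Int. J. Electron. Commun. 59 (2005), 147--156.

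\bibitem{KKZ} E. J. King, G. Kutyniok and X. Zhuang, \emph{Analysis of inpainting via clustered sparsity and microlocal analysis}, J. Math. Imaging Vision 48 (2014), 205--234.

\bibitem{Kis} S. V. Kislyakov, \emph{Interpolation of $H^p$-spaces: some recent developments}, Israel Math. Conf. Proc. 13 (1999), 102--140.

\bibitem{RdF} J. L. Rubio de Francia, \emph{Factorization theory and $A_p$ weights}, Amer. J. Math. 106 (1984), 533--547.

\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.

\end{thebibliography}

\end{document}
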